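\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Eg}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \emph{#1}}

\title{Rigidity and Flexibility of Graphical Models under Infinite Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional independence under an infinite measure is known to be ordinary conditional independence between projections of a Poisson point process. We ask whether such a process, like an ordinary Markov random field with integrable log-potentials, is determined by the laws of its projections onto the cliques of the graph. For the exponent measures of extreme value theory we find a dichotomy. On a prime graph with a universal vertex, the clique marginals determine the model. On every other prime graph, including cycles and square lattices, they leave it as undetermined as possible: any two exponent measures with the same clique marginals can be approximated by two graphical models with exactly the same clique marginals. These models have integrable log-potentials, and their densities can be taken either strictly positive, or smooth with a bounded ratio. It follows that clique marginals identify the models on a connected graph if and only if each prime component has a universal vertex.
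\end{abstract}

\section{Introduction and overview of results}\label{Sec:intro}

Graphical models for extremes rest on a notion of conditional independence under an infinite measure, due to Engelke and Hitz \cite{EH} and Engelke, Ivanovs and Strokorb \cite{EIS}. Bai and Routh \cite{BR} proved that the relation $A\perp B\mid C$ for such a measure is equivalent to the classical relation $\xi_A\perp\xi_B\mid\xi_C$, where $\xi$ is a Poisson point process with that mean measure and $\xi_I$ is its projection onto the coordinates in $I$. Their functional representation shows how to assemble $\xi$ from the laws of $\xi_{A\cup C}$ and $\xi_{B\cup C}$.

This suggests that the laws of the clique projections should determine $\xi$ on any graph. For probability laws the corresponding fact is basic. A density that factorizes over the cliques, with integrable log-potentials, is determined by its clique marginals \cite{Birch,Csiszar}, and this is why a graphical model can be fitted from low-dimensional information. For infinite measures the fact is known on decomposable graphs \cite{EH,EIS,MES}, and on all connected graphs within the parametric H\"usler--Reiss family \cite{HES}. We determine when it holds in general, and show that when it fails on a prime graph, it fails completely.

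Let $G$ be a finite connected graph with vertex set $V$. By a \emph{clique} we mean a maximal complete set, and $\cl K$ denotes the family of cliques. An \emph{exponent measure} is a Borel measure $\Lambda$ on $[0,\infty)^V\setminus\{0\}$ such that $\Lambda(t\,\cdot)=t^{-1}\Lambda$ for $t>0$ and $0<\Lambda(y_v>1)<\infty$ for $v\in V$. Its \emph{clique marginals} are its images on the spaces $[0,\infty)^K\setminus\{0\}$, $K\in\cl K$. Put
\[
\ell_\Lambda(w)=\Lambda\Big(\max_{v}w_vy_v>1\Big),\qquad
d(\Lambda,\Lambda')=\sup_{w\in[0,1]^V}|\ell_\Lambda(w)-\ell_{\Lambda'}(w)|.
\]
Convergence in $d$ is weak convergence of the associated max-stable laws.

Densities are always Lebesgue densities in the coordinates $x=\log y\in\bb R^V$. Write $\osc x=\max_vx_v-\min_vx_v$. A function is \emph{invariant} if it does not change when the same number is added to all of its arguments. Fix a vertex $o$.

\begin{Def}\label{Def:model}
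The class $\cl F(G)$ consists of the exponent measures that are concentrated on $(0,\infty)^V$ and have a density
\begin{equation}\label{eq:factor}
\lambda(x)=e^{-x_o}\prod_{K\in\cl K}\psi_K(x_K),
\end{equation}
where the potentials $\psi_K:\bb R^K\to[0,\infty)$ are measurable and invariant, and
\begin{equation}\label{eq:regular}
\int_{\{\max x>0\}}\Big(\osc x+\sum_{K\in\cl K}|\log\psi_K(x_K)|\Big)\lambda(x)\,dx<\infty .
\end{equation}
\end{Def}

The class does not depend on $o$, because $x_o-x_{o'}$ is a sum of differences along edges. It contains the H\"usler--Reiss graphical models on $G$. Its members satisfy $A\perp B\mid C$ whenever $C$ separates $A$ from $B$: for a partition of $V$, apply \cite[Proposition 3.8]{Lau} on each test rectangle, and then use the decomposition axiom. By \cite[Theorem 1.2]{BR}, their Poisson processes satisfy $\xi_A\perp\xi_B\mid\xi_C$.

Condition \eqref{eq:regular} supplies the integrability under which the classical uniqueness proof works on every graph. It excludes pathologies of the kind found by Simons \cite{Simons}, where the mean of a sum is not determined by the laws of its non-integrable terms. What follows is therefore an effect of the infinite measure.

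A connected graph is \emph{prime} if it cannot be disconnected by removing a complete set. A vertex is \emph{universal} if it is adjacent to all other vertices. Cycles of length at least four and $n\times n$ lattices with $n\ge3$ are prime and have no universal vertex. Our main result is the following.

\begin{Thm}[Flexibility]\label{Thm:flex}
Let $G$ be prime and have no universal vertex. Let $M$ and $M'$ be arbitrary exponent measures with the same clique marginals, and let $\varepsilon>0$. Then there exist $\Lambda,\Lambda'\in\cl F(G)$ whose clique marginals are exactly equal to each other, and
\[
d(\Lambda,M)<\varepsilon,\qquad d(\Lambda',M')<\varepsilon .
\]
Their densities can be chosen to have either one of the following properties:
\begin{enumerate}[label=(\roman*)]
\item $\lambda$ and $\lambda'$ are $C^\infty$, and $C^{-1}\lambda\le\lambda'\le C\lambda$ for some constant $C$;
\item $\lambda$ and $\lambda'$ are strictly positive on $\bb R^V$.
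\end{enumerate}
\end{Thm}

No Markov property or density is required of $M$ and $M'$. Thus every ambiguity that clique marginals leave among all exponent measures survives, up to an arbitrarily small error, among the graphical models. If $M$ has standard margins, a common rescaling of the coordinates gives $\Lambda$ and $\Lambda'$ standard margins too.

\begin{Eg}
Let $G$ be the cycle $1-2-3-4-1$. For $S\subset V$, let $R_S$ be the image of $t^{-2}dt$ under $t\mapsto t\one_S$. The measures
\[
M=\tfrac12\,(R_{12}+R_{23}+R_{34}+R_{41}),\qquad M'=\tfrac12\,(R_{1234}+R_{13}+R_{24})
\]
have the same edge marginals. Their extremal correlations $\chi_{13}$, the masses of $\{y_1>1,y_3>1\}$, are $0$ and $1$. Hence there are two positive models in $\cl F(G)$ with identical edge marginals, one with $\chi_{13}<0.01$ and the other with $\chi_{13}>0.99$. No amount of data collected separately on the four edges can tell them apart.
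\end{Eg}

The \emph{prime components} of $G$ are its maximal prime induced subgraphs \cite{Leimer}. Theorem \ref{Thm:flex} leads to a complete classification.

\begin{Thm}[Rigidity]\label{Thm:rigid}
For a connected graph $G$, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Two members of $\cl F(G)$ with the same clique marginals are equal.
\item Two members of $\cl F(G)$ with strictly positive densities and the same clique marginals are equal.
\item Each prime component of $G$ has a vertex that is universal in that component.
\end{enumerate}
\end{Thm}

Condition (c) is strictly weaker than decomposability, which requires the prime components to be complete. A wheel satisfies (c), while its rim does not if it has four or more vertices.

The mechanism can be described briefly. The classical uniqueness proof compares two relative entropies. Under an exponent measure one must first restrict to a set such as $\{y_v>1\}$, and all cliques see this restriction only if $v$ is universal. Without a universal vertex, a point can be moved to a different scale by steps that each leave one clique unchanged. Homogeneity then lets us trade one point at $2y$ for two points at $y$.

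Three ideas from other areas are related to the proof. Birch's theorem can fail when the matrix defining a log-linear model differs from the matrix defining its marginals, as is known from reaction networks \cite{MR}. Our encoding of a linear system into marginals uses additive secret sharing, and is in the spirit of the universality theorem of De Loera and Onn \cite{DO}. Positivity is obtained by repeatedly correcting an error with rapid oscillations, a method that goes back to Nash \cite{Nash}.

Section \ref{Sec:prelim} collects notation and combinatorial tools. Section \ref{Sec:prime} proves Theorem \ref{Thm:flex}, first with smooth and then with positive densities. Section \ref{Sec:general} proves Theorem \ref{Thm:rigid}.

\section{Preliminaries}\label{Sec:prelim}

A function $F$ on $\bb R^S$ is \emph{homogeneous} if $F(x+t\one)=e^{-t}F(x)$. For such $F$ and $v\in S$, set
\[
\|F\|_v=\int_{\{x_v>0\}}|F|\,dx,\qquad \|F\|=\int_{\{\max x>0\}}|F|\,dx ,
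\]
so that $\|F\|_v\le\|F\|\le\sum_v\|F\|_v$. The marginal $F_L$ is obtained by integrating out the coordinates outside $L$. Passing to $F_L$ does not increase $\|\cdot\|$, nor $\|\cdot\|_v$ for $v\in L$. We identify measures with their densities, and note that $d(\lambda,\lambda')\le\|\lambda-\lambda'\|$. If $F\ge0$, $s>0$, and $h:\bb R^L\to[0,1]$ is invariant, then
\begin{equation}\label{eq:compare}
\|Fh\|\le e^{s}\|F_Lh\|+\|F\one_{\{\osc>s\}}\|,
\end{equation}
because $\max x>0$ and $\osc x\le s$ imply $\max x_L>-s$.

Write $m=|\cl K|$. The hypothesis of Theorem \ref{Thm:flex} enters through the next lemma.

\begin{Lem}\label{Lem:graph}
Let $G$ be prime and have no universal vertex.
\begin{enumerate}[label=(\roman*)]
\item Each vertex lies in at least two cliques and outside at least two cliques. In particular, $m\ge4$.
\item For $K\in\cl K$, the graph $G-K$ is connected. Any two cliques other than $K$ are joined by a chain of cliques in which consecutive members share a vertex outside $K$.
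\item If $v$ lies in cliques $L$ and $L'$, there is a closed walk of length at most $|V|$ that leaves $v$ by an edge of $L$, returns by an edge of $L'$, and does not visit $v$ in between.
\end{enumerate}
\end{Lem}
\begin{proof}
If $v$ lay in only one clique, its neighbours would form a complete set separating it from a non-neighbour. So each vertex lies in two cliques, and the cliques of a non-neighbour of $v$ miss $v$. Part (ii) holds because $G$ is prime and each clique other than $K$ meets $V\setminus K$. Part (iii) holds because $G-v$ is connected.
\end{proof}

The next lemma is a known consequence of Mader's theorem, which says that a finite connected vertex-transitive graph of degree $k$ is $k$-edge-connected \cite[Section 3.3]{GR}. We include the standard argument.

\begin{Lem}\label{Lem:cut}
Consider a finite, simple, connected, bipartite, vertex-transitive graph of degree $k\ge3$. If a function on its vertices changes value across at most $k$ edges, then it is constant outside at most one vertex.
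\end{Lem}
\begin{proof}
Let $n$ be the number of vertices, and let $\partial U$ be the number of edges leaving $U$. Suppose that $\partial U\le k$ for some $U$ with $2\le|U|\le n-2$. Take a smallest such $U$, so that $|U|\le n/2$.

Suppose first that an automorphic image $U'\ne U$ meets $U$. Both $\partial(U\cap U')+\partial(U\cup U')$ and $\partial(U\setminus U')+\partial(U'\setminus U)$ are at most $\partial U+\partial U'\le 2k$. By Mader's theorem all four terms equal $k$. Minimality gives $|U\cap U'|=|U\setminus U'|=1$, so $|U|=2$. If there is no such $U'$, the stabilizer of $U$ is transitive on $U$. Then each vertex of $U$ has an edge leaving $U$, so $|U|\le k$.

In both cases $2\le|U|\le k$. Since $U$ spans at most $|U|^2/4$ edges, we get $\partial U\ge k|U|-|U|^2/2>k$, a contradiction. Hence each level set of the function has size $1$, $n-1$ or $n$. They are not all singletons, as the graph has more than $k$ edges.
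\end{proof}

\begin{Def}
A \emph{scheme} is a finite set $\Omega$ with a partition $\cl P_K$ for each $K\in\cl K$. Blocks of different partitions are regarded as different, and $B_K(\omega)$ denotes the block of $\cl P_K$ that contains $\omega$. The scheme is \emph{separated} if every function $t:\Omega\to\bb R$ that has a nonzero sum over at most one block of each partition is supported on at most one point.
\end{Def}

\begin{Lem}\label{Lem:code}
A separated scheme has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every positive function on $\Omega$ has the form $\omega\mapsto\prod_Kb(B_K(\omega))$ with $b>0$.
\item There are an integer $q$ and a map $c$ from the blocks to $\bb Z_q$ such that, for any blocks $B_K\in\cl P_K$, $K\in\cl K$, we have $\sum_Kc(B_K)=0$ if and only if these blocks have a common point. That point is unique.
\end{enumerate}
\end{Lem}
\begin{proof}
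Let $e_\omega$ be the indicator vector of the blocks containing $\omega$. The coordinates of $\sum_\omega t(\omega)e_\omega$ are the block sums of $t$. Hence the $e_\omega$ are linearly independent, which gives (i) and the uniqueness in (ii). Also, the indicator of a choice $(B_K)$ lies in their span only if it equals some $e_\omega$. So there is an integer vector $c$ orthogonal to all $e_\omega$ and to none of the other indicators. Reduce it modulo a large $q$.
\end{proof}

\section{Prime graphs without a universal vertex}\label{Sec:prime}

Throughout this section $G$ is prime and has no universal vertex. We fix an even $C^\infty$ function $\phi$ that is positive on $(-1,1)$ and zero elsewhere, normalized so that $\phi^{*m}(0)=1$.

\subsection{Smooth densities}

Call a density \eqref{eq:factor} \emph{elementary} if each $\psi_K$ is bounded and vanishes when $\osc x_K$ is large. Such a density satisfies \eqref{eq:regular}, since $\psi_K|\log\psi_K|$ is bounded. We first show that a separated scheme gives a whole convex cone of elementary densities.

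\begin{Lem}\label{Lem:realize}
Let $\Omega$ be a separated scheme. Let $y:\Omega\to(0,\infty)^V$ be such that, for each $K$ and $B\in\cl P_K$, the vectors $y_K(\omega)$, $\omega\in B$, are proportional. For every $\varepsilon>0$ there are smooth homogeneous functions $\rho_\omega\ge0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $|\ell_{\rho_\omega}(w)-\max_vw_vy_v(\omega)|\le\varepsilon$ for $w\in[0,1]^V$.
\item For every $a:\Omega\to(0,\infty)$, the density $\lambda_a=\sum_\omega a(\omega)\rho_\omega$ is elementary.
\item The marginal $(\lambda_a)_K$ depends on $a$ only through the sums $\sum_{\omega\in B}a(\omega)y_K(\omega)$, $B\in\cl P_K$.
\end{enumerate}
\end{Lem}
\begin{proof}
Take $q$ and $c$ from Lemma \ref{Lem:code}, and put $z(\omega)=\log y(\omega)$. For each block $B\in\cl P_K$, let $z_B$ be one of the vectors $z_K(\omega)$, $\omega\in B$.

\step{Labels.} A label of the vertex $v$ is a family $s_v=(s_{v,K})_{K\ni v}$ in $\bb Z_q$ with sum zero. For a labelling $s=(s_v)_{v\in V}$, put $s_K=(s_v)_{v\in K}$ and $\theta_K(s_K)=\sum_{v\in K}s_{v,K}$. Each $\theta_K$ is onto $\bb Z_q$ by Lemma \ref{Lem:graph}(i), and $\sum_K\theta_K=0$. Define
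\[
S_\omega=\{s:\ \theta_K(s_K)=c(B_K(\omega))\text{ for all }K\}.
\]
Fix $K$. By changing the label of a vertex $v\notin K$, we can add $1$ to $\theta_L$ and $-1$ to $\theta_{L'}$ for any two cliques $L,L'\ni v$. By Lemma \ref{Lem:graph}(ii), for fixed $s_K$ the affine map $s_{V\setminus K}\mapsto(\theta_L)_{L\ne K}$ is therefore onto $\{\sum_{L\ne K}\theta_L=-\theta_K\}$. The size of its fibres does not depend on $s_K$. Thus $S_\omega\neq\emptyset$, and
\begin{equation}\label{eq:share}
\text{if $s$ is uniform on $S_\omega$, then $s_K$ is uniform on }\{\theta_K=c(B_K(\omega))\}.
\end{equation}

\step{The functions $\rho_\omega$.} For each vertex $v$ and each label $s_v$, choose a small real number $\eta_v(s_v)$. Choose these numbers linearly independent over $\bb Q$ modulo the rational span of all the $z_v(\omega)$. Write $\eta(s)=(\eta_v(s_v))_v$. For a small $\delta>0$, put
\[
\Phi_K(x_K)=\prod_{\{u,v\}\subset K}\phi\Big(\frac{x_u-x_v}{\delta}\Big),\qquad \rho(x)=c_0e^{-x_o}\prod_K\Phi_K(x_K),
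\]
with $c_0$ chosen so that $\|\rho\|=1$. Define
\[
\rho_\omega(x)=\frac1{|S_\omega|}\sum_{s\in S_\omega}\rho\big(x-z(\omega)-\eta(s)\big).
\]
The measure $\rho$ gives mass $e^{-t}$ to $\{\max x>t\}$ and is carried by $\{\osc x\le|V|\delta\}$. So (i) holds when the $\eta_v$ and $\delta$ are small. If $\omega\in B\in\cl P_K$ and $z_K(\omega)=z_B+t\one$, then by \eqref{eq:share} and homogeneity, $(\rho_\omega)_K$ is $e^{t}$ times a function that depends only on $B$. This gives (iii).

\step{Factorization.} By Lemma \ref{Lem:code}(i), write $c_0a(\omega)e^{z_o(\omega)}/|S_\omega|=\prod_Kb(B_K(\omega))$. Set
\[
\psi_K(x_K)=\sum_{B\in\cl P_K}\ \sum_{s_K:\,\theta_K(s_K)=c(B)}b(B)\,\Phi_K\big(x_K-z_B-\eta(s_K)\big),
\]
except that for one clique containing $o$ each term has the extra factor $e^{\eta_o(s_o)}$. Expand $\prod_K\psi_K$. A term of the expansion chooses, for each $K$, a block $B_K$ and a labelling $s^K$ of $K$.

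Suppose that the term is nonzero at $x$, and put $r^K=z_{B_K}+\eta(s^K)$. Then $x_u-x_{u'}$ is within $\delta$ of $r^K_u-r^K_{u'}$ for all $u,u'\in K$. Given $v\in L\cap L'$, take the closed walk of Lemma \ref{Lem:graph}(iii). Assign to each step a clique containing it, using $L$ for the first step and $L'$ for the last. The increments of $x$ sum to zero, so the corresponding increments of the $r^K$ sum to at most $|V|\delta$ in absolute value. This sum has finitely many possible values, so it is zero when $\delta$ is small. The numbers $\eta_v$ enter it only through $\eta_v(s_v^{L'})-\eta_v(s_v^L)$. Linear independence gives $s_v^L=s_v^{L'}$.

Thus the $s^K$ are the restrictions of one labelling $s$, and $\sum_Kc(B_K)=\sum_K\theta_K=0$. By Lemma \ref{Lem:code}(ii), $B_K=B_K(\omega)$ for a unique $\omega$, and then $s\in S_\omega$. Conversely, each such pair $(\omega,s)$ gives exactly one term. Hence $e^{-x_o}\prod_K\psi_K=\lambda_a$.
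\end{proof}

Next we replace $M$ and $M'$ by finite measures. For a finitely supported measure $P$ on $[0,\infty)^V$, write $I_P(w)=\int\max_vw_vy_v\,P(dy)$.

\begin{Lem}\label{Lem:grid}
Let $M,M'$ be exponent measures with the same clique marginals, and let $\varepsilon>0$. There are a finite set $\cl Y\subset(0,\infty)$ containing $1$ and $2$, and measures $P^+,P^-$ with positive rational mass at every point of $\cl Y^V$, such that $P^+$ and $P^-$ have the same clique marginals and
\[
|I_{P^+}-\ell_M|<\varepsilon,\qquad |I_{P^-}-\ell_{M'}|<\varepsilon\qquad\text{on }[0,1]^V.
\]
\end{Lem}
\begin{proof}
Let $\alpha>1$ and let $T$ be a large power of $\alpha$. Put $r(t)=0$ for $t\le1$. For $t>1$, let $r(t)$ be the largest power of $\alpha$ not exceeding $\min(t,T)$. Apply $r$ coordinatewise to the restrictions of $M$ and $M'$ to $E=\{\max y>1\}$, and add atoms at the origin to make the two total masses equal. The resulting finite measures $Q^\pm$ have clique marginals that agree away from the origin, and hence everywhere.

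Fix $w\ne0$. The function $\max_vw_v\min(y_v,T)$ lies between $\min(\max_vw_vy_v,\,w_-T)$ and $\min(\max_vw_vy_v,\,w_+T)$, where $w_-$ and $w_+$ are the least and greatest positive entries of $w$. Also $M(E\cap\{\max_vw_vy_v>s\})=\ell_M(w)/s$ for $s\ge w_+$. Therefore
\[
\int_E\max_vw_v\min(y_v,T)\,dM=\ell_M(w)\log T+O(1),\qquad T\to\infty .
\]
Since $\min(t,T)/\alpha-1\le r(t)\le\min(t,T)$, we get $I_{Q^+}/\log T\to\ell_M$ as $T\to\infty$ and $\alpha\to1$. The functions are uniformly Lipschitz, so the convergence is uniform on $[0,1]^V$. The same argument applies to $Q^-$.

Now start from $Q^\pm/\log T$. Replace the coordinate value $0$ by a small positive number, and enlarge the grid to contain $1$ and $2$. Add a small multiple of the counting measure to both measures. Finally, perturb the masses to rational ones. This is possible because equality of the clique marginals is a linear system with integer coefficients.
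\end{proof}

\begin{Pro}\label{Pro:smooth}
Theorem \ref{Thm:flex} holds with property (i), and with $\lambda,\lambda'$ elementary.
\end{Pro}
\begin{proof}
Take $P^\pm$ from Lemma \ref{Lem:grid}, and an integer $n$ such that all masses of $nP^\pm$ are integers not less than $4$. Let $\Gamma$ be a set with $nP^+(y)$ positive and $nP^-(y)$ negative elements located at each $y\in\cl Y^V$. Fix a clique $K_0$, and put $\cl K'=\cl K\setminus\{K_0\}$.

\step{A connected system of matchings.} For each $K\in\cl K'$, match the positive with the negative elements so that partners have the same $y_K$. Choose the matchings so that their union, a multigraph on $\Gamma$, has as few components as possible. Every edge lies on a cycle alternating between two of the matchings, so there are no bridges. If two edges of the $K$-matching with the same $y_K$ lay in different components, exchanging their negative ends would merge those components. Thus elements with the same $y_K$ lie in one component. By Lemma \ref{Lem:graph}(i), locations that differ in at most one coordinate have the same $y_K$ for some $K\in\cl K'$. Hence the multigraph is connected.

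\step{A transitive cover.} Regard the matchings as involutions $r_K$ of $\Gamma$. Let $\Omega$ be the subgroup of $\mathrm{Sym}(\Gamma)\times\bb Z_2^{\cl K'}$ generated by the distinct involutions $\hat r_K=(r_K,\one_{\{K\}})$, $K\in\cl K'$. It acts transitively on $\Gamma$. Fix $\gamma_0\in\Gamma$, and give $\omega\in\Omega$ the sign $\sgn(\omega)$ and the location $y(\omega)$ of $\omega\gamma_0$. Each element of $\Gamma$ is covered the same number $n'$ of times.

For $K\in\cl K'$, let $\cl P_K$ consist of the pairs $\{\omega,\hat r_K\omega\}$. These pairs are the edges of a simple connected bipartite Cayley graph of degree $m-1\ge3$.

\step{The last partition.} Match the positive and negative elements of $\Omega$ so that partners have the same $y_{K_0}$. Take one pair with $y_{K_0}=2\cdot\one$ and two pairs with $y_{K_0}=\one$. Regroup them into two triples, each consisting of one element at $2\cdot\one$ and two elements of the opposite sign at $\one$. Do the same with three other pairs. The resulting partition $\cl P_{K_0}$ has four triples. Every block of every partition satisfies
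\begin{equation}\label{eq:balance}
\sum_{\omega\in B}\sgn(\omega)\,y_K(\omega)=0,\qquad B\in\cl P_K,
\end{equation}
whereas the signs in a triple sum to $\pm1$.

\step{The scheme is separated.} Let $t$ have a nonzero sum over at most one block of each partition. Then $t\cdot\sgn$ changes value across at most $m-1$ edges of the Cayley graph. By Lemma \ref{Lem:cut}, $t=\kappa\sgn$ outside one point $\omega_0$, for some constant $\kappa$. One of the four triples avoids $\omega_0$ and has $t$-sum zero. Hence $\kappa=0$.

\step{Conclusion.} Apply Lemma \ref{Lem:realize}. For $\tau\in(0,1)$, give weight $(1-\tau)/(nn')$ to the positive elements and $\tau/(nn')$ to the negative ones. This defines smooth elementary densities $\lambda^\tau$. By \eqref{eq:balance}, their clique marginals do not depend on $\tau$. Any two of them are bounded by constant multiples of each other. Moreover, $\ell_{\lambda^\tau}$ is as close as we wish to $(1-\tau)I_{P^+}+\tau I_{P^-}$. Take $\tau$ near $0$ for $\lambda$ and near $1$ for $\lambda'$.
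\end{proof}

\subsection{Positive densities}

Adding a small positive function to each potential makes the densities positive, but destroys the equality of the marginals. We restore it by infinitely many corrections. The finite labels of Lemma \ref{Lem:realize} are now replaced by rapidly varying phases.

Let $\bb T=\bb R/\bb Z$ and $\bb T_0=\{\theta\in\bb T^{\cl K}:\sum_L\theta_L=0\}$, with its Haar probability measure. For a continuous function $H$ on $\bb T_0$, let $H_K(t)$ be its average over $\{\theta_K=t\}$.

\begin{Lem}\label{Lem:phase}
There are nonzero invariant linear forms $\sigma_L(x_L)$, $L\in\cl K$, with $\sum_L\sigma_L=0$ and the following property. Put $\theta_L=N\sigma_L(x_L)\bmod1$. If $F$ is homogeneous on $\bb R^V$ with $\|F\|<\infty$, and $H$ is continuous on $\bb T_0$, then as $N\to\infty$,
\[
\|F\,H(\theta)\|\to\|F\|\int_{\bb T_0}|H|,\qquad \big\|(F\,H(\theta))_K-F_K\,H_K(\theta_K)\big\|\to0\quad(K\in\cl K).
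\]
\end{Lem}
\begin{proof}
Consider the vector space of families of invariant forms $\sigma_L=\sum_{v\in L}\alpha_{v,L}x_v$ with $\sum_L\sigma_L=0$. Let $v$ lie in distinct cliques $L,L'$. Distribute the increments of the closed walk in Lemma \ref{Lem:graph}(iii) among cliques containing them. This gives a member of the space with $\alpha_{v,L}=-1$, $\alpha_{v,L'}=1$, and all other coefficients of $x_v$ zero. Avoiding countably many proper subspaces, we can therefore choose a member such that $\sum_{L\ni v}n_L\alpha_{v,L}\ne0$ for every $v$ and every nonconstant integer vector $(n_L)_{L\ni v}$.

By uniform approximation of $|H|$ and $H$, it suffices to examine the characters $\exp(2\pi i\sum_Ln_L\theta_L)$. If $(n_L)$ is nonconstant, then $\sum_Ln_L\sigma_L\ne0$ because $G$ is connected. The first limit follows from the Riemann--Lebesgue lemma.

For the second limit, if $(n_L)_{L\ne K}$ is constant, the character is a function of $\theta_K$ and the difference is zero. Otherwise its average $H_K$ vanishes, and by Lemma \ref{Lem:graph}(ii) the form $\sum_Ln_L\sigma_L$ depends on $x_{V\setminus K}$. Apply the Riemann--Lebesgue lemma for fixed $x_K$, and then dominated convergence.
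\end{proof}

We use the reference density
\[
\lambda^*(x)=e^{-x_o}\prod_Le^{-2\osc x_L}.
\]
As $G$ is connected, $\sum_L\osc x_L\ge\osc x$. Hence $\lambda^*\le e^{-\max x-\osc x}$, and $\|\lambda^*e^{\osc/2}\|<\infty$. A density is \emph{$T$-tame} if it is given as $\lambda^*\prod_Lb_L(x_L)$ with invariant measurable factors satisfying $T^{-1}\le b_L\le T$.

The next lemma removes the discrepancy on one clique. In it, $D_L=\lambda_L-\lambda'_L$, and $\|D_K\|_v$ is read as $0$ when $v\notin K$.

\begin{Lem}\label{Lem:step}
There are constants $C$ and $p\ge4$, depending only on $G$, with the following property. Let $T\ge2$, $\kappa\in[0,1/2]$ and $u\in K\in\cl K$. Let $\lambda,\lambda'$ be $T$-tame, and put
\[
\Delta=\big\|\lambda\,D_K^+/\lambda_K\big\|+\big\|\lambda'D_K^-/\lambda'_K\big\| .
\]
Then there are $T^p$-tame densities $\tilde\lambda,\tilde\lambda'$ whose discrepancies $\tilde D_L$ satisfy
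\begin{enumerate}[label=(\alph*)]
\item $\|\tilde D_K\|\le1/T$;
\item $\|\tilde D_L\|_v\le\|D_L\|_v+\|D_K\|_v+1/T$ for all $L$ and $v\in L$;
\item $\|\tilde D_L\|_u\le2\|D_L\|_u+1/T$ for all $L\ni u$.
\end{enumerate}
In addition, the following hold, and also with the primed and unprimed objects exchanged:
\begin{enumerate}[label=(\alph*),resume]
\item $\|\tilde\lambda-\lambda\|\le C\Delta+1/T$, and $\|\lambda\log(\tilde b_L/b_L)\|\le C(\Delta+1/T)\log T$ for all $L$;
\item $\|\tilde\lambda e^{\kappa\osc}\|\le\|\lambda e^{\kappa\osc}\|+CT^{p\kappa}\|D_K\|+1/T$;
\item $\tilde\lambda\ge\lambda\min(1,\lambda'_K/\lambda_K)$.
\end{enumerate}
\end{Lem}
\begin{proof}
We use parameters $R=C_1\log T$ and $\delta=T^{-C_2}$, and the frequency $N$ of Lemma \ref{Lem:phase}. A quantity is \emph{negligible} if it can be made smaller than any prescribed multiple of $1/T$ by taking first $C_1$, then $C_2$, and then $N$ large. Here $C_1$ and $C_2$ may depend only on $G$ and that multiple, while $N$ may depend on all the data. Constants $C$ depend only on $G$ and $\phi$.

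\step{Extending the discrepancy.} Put $f=D_K^+\one_{\{\osc x_K\le R\}}$ and $f'=D_K^-\one_{\{\osc x_K\le R\}}$. Then $\|D_K-f+f'\|\le CT^me^{-R/2}$ is negligible. By Lemma \ref{Lem:graph}(i) and (ii), the subgraph on $(V\setminus K)\cup\{u\}$ has a spanning tree. Root it at $u$, and let $\pi(v)$ be the parent of $v$. Define
\[
k(x)=\prod_{v\notin K}\one\{R\le x_{\pi(v)}-x_v\le R+1\},\qquad \mu=fk,\qquad\mu'=f'k .
\]
The function $k$ is a probability density in $x_{V\setminus K}$, and it depends on $x_K$ only through $x_u$. Thus $\mu_K=f$, $\mu'_K=f'$, and $\|\mu\|+\|\mu'\|\le\|D_K\|$. Up to negligible errors,
\begin{equation}\label{eq:spill}
\|(\mu-\mu')_L\|_v\le\|D_K\|_v\quad(v\in L),\qquad \|(\mu-\mu')_L\|_u\le\|D_L\|_u\quad(u\in L).
\end{equation}
The first bound is clear if $v\in K$. If $v\notin K$, then $x_v\le x_u-R$ on the support of $k$, and the norm is at most $CT^me^{-R}$. For the second bound, $(\mu-\mu')_L$ is $(f-f')_{K\cap L}$ times a probability density, and $(D_K)_{K\cap L}=(D_L)_{K\cap L}$.

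\step{A scheme on the cube.} Consider the cube whose vertices are the subsets $\omega\subset\cl K$, where $\omega$ and $\omega\triangle\{L\}$ are joined by an edge of direction $L$. Put
\[
\mu_\omega(x)=\mu\Big(x+R\sum_{L\in\omega\setminus\{K\}}\one_{V\setminus L}\Big)\quad(\omega\ne\{K\}),\qquad \mu_{\{K\}}=\mu'.
\]
The shift moves mass downwards, so $\|\mu_\omega\|\le\|D_K\|$. The two ends of an edge of direction $L$ have the same $L$-marginal, unless one of them is $\{K\}$. At the two vertices $\omega\supset\cl K\setminus\{K\}$, every coordinate has been lowered by at least $R$, by Lemma \ref{Lem:graph}(i). There $\|\mu_\omega\|\le e^{-R}\|D_K\|$ is negligible.

Delete these two vertices, and call the remaining set $\Omega$. Let $\cl P_L$ consist of the nonempty traces on $\Omega$ of the edges of direction $L$, except that the edge joining $\emptyset$ and $\{K\}$ is split into two singleton blocks $B_0=\{\emptyset\}$ and $B_1=\{\{K\}\}$.

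This scheme is separated. Indeed, let $t$ be as in the definition, extended by zero to the deleted vertices. Then $(-1)^{|\omega|}t(\omega)$ changes value across at most $m$ edges of the cube. By Lemma \ref{Lem:cut} it is constant outside one vertex, and the constant is zero because it vanishes at two vertices. Take $c$ from Lemma \ref{Lem:code}(ii), and regard $\bb Z_q$ as a subgroup of $\bb T$.

Each $\mu_\omega$ is carried by $\{\osc x\le CR\}$, and $f,f'\le CT^me^{-x_u}$. Writing $x_o-x_u$ as a sum of differences along edges, we obtain
\begin{equation}\label{eq:afactor}
\mu_\omega=\lambda^*\prod_La_{\omega,L}(x_L),\qquad 0\le a_{\omega,L}\le CT^me^{CR},
\end{equation}
with invariant factors $a_{\omega,L}$, which we set to zero where $\osc x_L>CR$.

\step{Exponents.} There is a function $\beta$ on the blocks, depending only on $G$ and $K$, that is zero at $B_0$, positive elsewhere, and satisfies
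\begin{equation}\label{eq:beta}
\sum_L\beta(B_L(\omega))=1\ \text{ if $|\omega|$ is odd},\qquad \sum_L\beta(B_L(\omega))>1\ \text{ if $|\omega|$ is even}.
\end{equation}
To see this, start with $\beta=1/m$ and set $\beta(B_0)=0$. Take a path from $\omega$ to a deleted vertex that avoids direction $K$. Adding $+s$ and $-s$ alternately along it raises the sum at $\omega$ by $s$ and changes no other sum on $\Omega$. Do this with $s=1/(2m)$ along two edge-disjoint paths from $\emptyset$. Now all sums equal $1$, and $\beta\ge1/(2m)$ away from $B_0$. Then do it once from each even $\omega$, with a very small $s>0$.

\step{The new factors.} Let $\chi=\phi\cdot\phi^{*(m-1)}$, which is a probability density. Regard $\phi_\delta=\delta^{-1}\phi(\cdot/\delta)$ and $\chi_\delta=\delta^{-1}\chi(\cdot/\delta)$ as functions on $\bb T$. Put $h=f/\lambda_K$. Then
\begin{equation}\label{eq:h}
1\ge1-h\ge\min(1,\lambda_K'/\lambda_K)\ge T^{-2m}.
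\end{equation}
Set $g_K=1-h+h\,\chi_\delta(\theta_K-c(B_0))$, and $g_L=1$ for $L\ne K$. Define $\tilde\lambda=\lambda^*\prod_L\tilde b_L$, where
\[
\tilde b_L=b_Lg_L+\sum_{\omega\in\Omega\text{ odd}}\delta^{\beta(B_L(\omega))}\,a_{\omega,L}\,\phi_\delta\big(\theta_L-c(B_L(\omega))\big).
\]
Define $\tilde\lambda'$ in the same way from $\lambda'$, $f'$, $B_1$ and the even vertices. For it we keep the same $c$ and $\theta$, and transport $\beta$ by the symmetry $\omega\mapsto\omega\triangle\{K\}$ of the scheme.

By \eqref{eq:afactor} and \eqref{eq:h}, both new densities are $T^p$-tame, with $p$ depending only on $G$, $C_1$ and $C_2$. Property (f) follows from \eqref{eq:h}.

\step{Expansion.} Multiplying out and using \eqref{eq:beta}, we get
\begin{equation}\label{eq:expand}
\tilde\lambda=\lambda g_K+\sum_{\omega\text{ odd}}\mu_\omega\cdot\delta\prod_L\phi_\delta\big(\theta_L-c(B_L(\omega))\big)+E,\qquad E\ge0 .
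\end{equation}
We claim that $\|Ee^{\osc/2}\|$ is negligible. The function $E$ is a sum of boundedly many terms. Each is at most $(CT^me^{CR})^m\lambda^*H(\theta)$, where $H$ is a product over some set of cliques $L$ of factors
\[
\delta^{\beta(B)}\phi_\delta(\theta_L-c(B))\quad(B\in\cl P_L),\qquad\text{or}\qquad\chi_\delta(\theta_K-c(B_0)).
\]
At least one of these factors has $\beta(B)>0$. If some clique is missing from the product, the phases that occur are independent and uniform under Haar measure. Then $\int H$ is at most a constant times a positive power of $\delta$.

If all cliques occur, then for small $\delta$ the function $H$ vanishes on $\bb T_0$ unless the values $c(B)$ sum to zero. In that case the blocks are those of a point $\omega\in\Omega$. The odd points have been listed in \eqref{eq:expand}, so $\omega$ is even, and
\[
\int H\le C\delta^{\sum_L\beta(B_L(\omega))-1}.
\]
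By \eqref{eq:beta} this is again a positive power of $\delta$. The claim follows from Lemma \ref{Lem:phase}.

\step{Marginals.} We have exactly $(\lambda g_K)_K=\lambda_K-f+f\chi_\delta(\theta_K-c(B_0))$. By Lemma \ref{Lem:phase}, up to errors of negligible norm, $(\lambda g_K)_L=\lambda_L$ for $L\ne K$, and the $L$-marginal of the term $\omega$ in \eqref{eq:expand} is
\[
(\mu_\omega)_L\;\chi_\delta\big(\theta_L-c(B_L(\omega))\big).
\]
The analogous statements hold for $\tilde\lambda'$. We now subtract block by block.

At $B_0$, the term $f\chi_\delta$ from $\lambda g_K$ cancels the term of the even vertex $\emptyset$. At $B_1$, the term of the odd vertex $\{K\}$ cancels the term $f'\chi_\delta$ of $\tilde\lambda'_K$. The other singleton blocks come from edges to deleted vertices, so their terms are negligible. A block of size two has one odd and one even element, whose terms cancel unless one of them is $\{K\}$. Up to errors of negligible norm, what remains is
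\[
\tilde D_K=D_K-f+f',\qquad \tilde D_L=D_L+(\mu'-\mu)_L\,\chi_\delta\big(\theta_L-c(B_L(\{K\}))\big)\quad(L\ne K).
\]
Since $\sigma_L\neq0$ and $\chi_\delta$ has mean one, the factors $\chi_\delta$ do not affect the norms in the limit $N\to\infty$. So (a), (b) and (c) follow from \eqref{eq:spill}.

\step{The remaining bounds.} As $N\to\infty$, we have $\limsup\|\lambda g_K-\lambda\|\le2\|\lambda h\|\le2\Delta$ and $\|\lambda g_Ke^{\kappa\osc}\|\to\|\lambda e^{\kappa\osc}\|$. The norm of the term $\omega$ in \eqref{eq:expand} tends to $\|\mu_\omega\|\le\|D_K\|\le\Delta$, and this term is carried by $\{\osc x\le CR\}$. After enlarging $p$, this proves (e) and the first part of (d).

Let $Y$ be the set where $\theta_L$ is within $\delta$ of some $c(B)$. By Lemma \ref{Lem:phase}, applied to a continuous majorant of its indicator, $\|\lambda\one_Y\|$ is negligible. On $Y$ we have $|\log(\tilde b_L/b_L)|\le(p+1)\log T$. Outside $Y$ the ratio $\tilde b_L/b_L$ equals $1$ or $1-h$, and \eqref{eq:h} gives $|\log(1-h)|\le Ch\log T$. This proves the second part of (d).
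\end{proof}

Together with Proposition \ref{Pro:smooth}, the next result completes the proof of Theorem \ref{Thm:flex}.

\begin{Pro}\label{Pro:positive}
Let $\lambda,\lambda'$ be elementary densities with the same clique marginals. They can be approximated arbitrarily well in $\|\cdot\|$ by two strictly positive densities in $\cl F(G)$ with equal clique marginals.
\end{Pro}
\begin{proof}
Write $\lambda=\lambda^*\prod_Lb_L$ and $\lambda'=\lambda^*\prod_Lb_L'$ with bounded factors, and add $1/T_0$ to each factor. For large $T_0$ this gives $T_0$-tame densities $\lambda^{(0)},\lambda'^{(0)}$ within $C/T_0$ of $\lambda,\lambda'$. In this proof, constants $C$ may depend on $G$, $\lambda$ and $\lambda'$, but not on $T_0$ or $n$.

List the pairs $(u,K)$ with $u\in K$, so that pairs with the same $u$ are consecutive. Let $n_*$ be their number, and call one pass through the list a \emph{round}. Run through the list repeatedly. At step $n$, apply Lemma \ref{Lem:step} to $\lambda^{(n)},\lambda'^{(n)}$ with
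\[
T=T_n=T_0^{\,p^n},\qquad \kappa=\frac{\alpha}{2p},\qquad\text{where }\alpha=p^{-2n_*}.
\]

\step{The discrepancy tends to zero.} Put $e_v=\sum_{L\ni v}\|D_L\|_v$. By (b), step $n$ replaces $e_v$ by at most $C(e_v+1/T_n)$. Consider a round that starts at step $n_0$. By (a) and (c), once the pairs with first entry $u$ have been treated, $e_u\le C/T_{n_0}$. With a larger $C$, this bound persists to the end of the next round. In the first round we also have the initial bound $e_v\le C/T_0$. Therefore, for all $n$,
\begin{equation}\label{eq:decay}
\sum_L\|D_L^{(n)}\|\le C/T_{\max(n-2n_*,0)}\le CT_n^{-\alpha}.
\end{equation}

\step{The densities converge.} By (e) and \eqref{eq:decay}, step $n$ increases $\|\lambda^{(n)}e^{\kappa\osc}\|$ by at most $CT_n^{-\alpha/2}$. Hence
\begin{equation}\label{eq:moment}
\|\lambda^{(n)}e^{\kappa\osc}\|+\|\lambda'^{(n)}e^{\kappa\osc}\|\le C .
\end{equation}
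Apply \eqref{eq:compare} with $s=(\alpha/2)\log T_n$. By \eqref{eq:decay} and \eqref{eq:moment}, the quantity $\Delta$ at step $n$ is at most $CT_n^{-\alpha\kappa/2}$. By (d), the sequence $\lambda^{(n)}$ converges in norm and almost everywhere to a limit $\lambda^{(\infty)}$, with
\begin{equation}\label{eq:rate}
\|\lambda^{(\infty)}-\lambda^{(n)}\|\le CT_n^{-\alpha\kappa/2}.
\end{equation}
The same holds for the primed sequence. By \eqref{eq:decay}, the two limits have equal clique marginals. By \eqref{eq:rate} with $n=0$, they tend to $\lambda$ and $\lambda'$ as $T_0\to\infty$. We now fix $T_0$.

\step{The limits are positive.} Let $\gamma$ be the standard Gaussian measure on $\bb R^V$. Gaussian densities are bounded by one, so $\int|F|\,d\gamma\le C\|F\|$ for every homogeneous function $F$ of some or all of the coordinates. In particular, $\int\log^+\lambda^{(n)}_K\,d\gamma\le C$. For the same reason, $\lambda'^{(n)}_K$ is at least the Gaussian average of $\lambda'^{(n)}$ over $x_{V\setminus K}$. Jensen's inequality then gives
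\[
\int\log^-\lambda'^{(n)}_K\,d\gamma\le\int\log^-\lambda'^{(n)}\,d\gamma .
\]
Put $J_n=\int(\log^-\lambda^{(n)}+\log^-\lambda'^{(n)})\,d\gamma$, and note that $J_0<\infty$. Property (f), the last two bounds and their symmetric versions give $J_{n+1}\le2J_n+C$. So $J_n=O(2^n)$. By Markov's inequality,
\[
\gamma(\lambda^{(\infty)}=0)\le\gamma\big(\lambda^{(n)}<e^{-3^n}\big)+\gamma\big(|\lambda^{(\infty)}-\lambda^{(n)}|\ge e^{-3^n}\big)\le3^{-n}J_n+Ce^{3^n}T_n^{-\alpha\kappa/2}.
\]
As $p\ge4$, the right side tends to zero. Thus $\lambda^{(\infty)}>0$ almost everywhere, and likewise $\lambda'^{(\infty)}>0$.

\step{The limits belong to $\cl F(G)$.} By (d) and the bound on $\Delta$,
\begin{equation}\label{eq:sum}
\sum_n\big\|\lambda^{(n)}\log\big(b_L^{(n+1)}/b_L^{(n)}\big)\big\|+\sum_n\|\lambda^{(n+1)}-\lambda^{(n)}\|\log T_{n+1}<\infty .
\end{equation}
Since $\lambda^{(n)}$ has a positive limit, $\log b_L^{(n)}$ converges to a finite limit almost everywhere on $\{\max x>0\}$, and hence almost everywhere by invariance. Let $b_L^{(\infty)}$ be the limit of $b_L^{(n)}$ where this happens, and $1$ on the remaining invariant null set. Then $\lambda^*\prod_Lb_L^{(\infty)}$ is a strictly positive version of $\lambda^{(\infty)}$.

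The increase of $\|\lambda^{(n)}\log b_L^{(n)}\|$ at step $n$ is at most the sum of the $n$th terms in \eqref{eq:sum}. So these norms are bounded. Fatou's lemma and \eqref{eq:moment} now give \eqref{eq:regular}. The same argument applies to $\lambda'^{(\infty)}$.
\end{proof}

\section{General graphs}\label{Sec:general}

A universal vertex makes the classical entropy argument \cite{Csiszar} available.

\begin{Pro}\label{Pro:hub}
If $G$ has a universal vertex, then two members of $\cl F(G)$ with the same clique marginals are equal.
\end{Pro}
\begin{proof}
Take $o$ to be the universal vertex. Let $P,P'$ be the normalized restrictions of the two measures to $\{x_o>0\}$. Every clique contains $o$, so $P$ and $P'$ have the same clique marginals. By \eqref{eq:regular}, each of the functions $\log\psi_K$ and $\log\psi_K'$ is integrable under both laws, with the same mean. Hence
\[
\int\log\frac{\lambda}{\lambda'}\,dP+\int\log\frac{\lambda'}{\lambda}\,dP'=0 .
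\]
Both terms are relative entropies, so $P=P'$. Homogeneity gives $\Lambda=\Lambda'$.
\end{proof}

Suppose now that $V$ is partitioned into nonempty sets $A,S,B$, where $S$ is complete and separates $A$ from $B$. Let $G_1$ and $G_2$ be the subgraphs induced on $A\cup S$ and $B\cup S$. Both are connected.

\begin{Lem}\label{Lem:split}
In this situation the following hold, and also with $G_1$ and $G_2$ exchanged.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda\in\cl F(G)$, then $\lambda_{A\cup S}\in\cl F(G_1)$, and $\lambda$ is determined by $\lambda_{A\cup S}$ and $\lambda_{B\cup S}$.
\item Two positive members of $\cl F(G_1)$ with equal clique marginals are the marginals of two positive members of $\cl F(G)$ with equal clique marginals.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Take $o\in S$. Let $g(x_{B\cup S})$ be the product of the potentials of the cliques that meet $B$, and put $h(x_S)=\int g\,dx_B$. The function $h$ is invariant, and
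\[
\lambda_{A\cup S}=e^{-x_o}\,h\prod_{K\cap B=\emptyset}\psi_K .
\]
We have $0<h<\infty$ outside a $\Lambda$-null set, and $\lambda\lambda_S=\lambda_{A\cup S}\lambda_{B\cup S}$ almost everywhere. This gives the second assertion. We may set $h=0$ where it is infinite.

It remains to prove that $\log h$ is integrable. Let $P$ be the normalized restriction of $\Lambda$ to $\{x_v>0\}$, where $v\in A\cup S$. By \eqref{eq:regular}, the functions $|x|$, $\log g$ and $\log\lambda$ are $P$-integrable. The conditional density of $x_B$ given $x_{A\cup S}$ is $r=g/h$. The inequality $\log^-r\le|x_B|+e^{-|x_B|}/r$ shows that $\log^-r$ is integrable. In the same way, so is $\log^-\lambda_{A\cup S}$. As $\log r+\log\lambda_{A\cup S}=\log\lambda$, both logarithms are integrable. Hence so is $\log h=\log g-\log r$.

(ii) Choose a forest in $G_2$, rooted in $S$, that gives each $v\in B$ a parent $\pi(v)$. Multiply both densities by the standard normal densities of the increments $x_v-x_{\pi(v)}$, $v\in B$. The products are positive and have the form \eqref{eq:factor}. They satisfy \eqref{eq:regular}, because $\|F\|_v=\|Fe^{x_v-x_s}\|_s$ for homogeneous $F$, where $s\in S$ is the root of $v$, and Gaussian increments have all exponential moments. Their marginals on $B\cup S$ are determined by the common marginal on the complete set $S$. Each clique of $G$ lies in $A\cup S$ or in $B\cup S$, so all clique marginals agree.
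\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:rigid}]
Clearly (a) implies (b). We prove (c)$\Rightarrow$(a) and (b)$\Rightarrow$(c) by induction on $|V|$.

\step{$G$ is prime.} If $G$ has a universal vertex, (a) holds by Proposition \ref{Pro:hub}. Otherwise, take non-adjacent vertices $u,v$. In the notation of Section \ref{Sec:intro}, the measures
\[
M=\sum_{w\in V}R_{\{w\}},\qquad M'=R_{\{u,v\}}+\sum_{w\ne u,v}R_{\{w\}}
\]
are distinct and have the same clique marginals. Theorem \ref{Thm:flex}(ii), with $\varepsilon<d(M,M')/2$, shows that (b) fails.

\step{$G$ is not prime.} Split $G$ into $G_1$ and $G_2$ as above. A prime induced subgraph of $G$ cannot meet both $A$ and $B$. Hence each prime component of $G$ is a prime component of $G_1$ or of $G_2$. Conversely, a prime component of $G_1$ or $G_2$ is either one of $G$, or is contained in $S$ and so is complete. Thus (c) holds for $G$ if and only if it holds for both $G_1$ and $G_2$.

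If (c) holds, then (a) follows from the induction hypothesis and Lemma \ref{Lem:split}(i). If (c) fails, then (b) fails for $G_1$ or $G_2$, and by Lemma \ref{Lem:split}(ii) it fails for $G$.
\end{proof}

\begin{Rem}
The smooth densities in Theorem \ref{Thm:flex}(i) have zeros, and the positive densities in Theorem \ref{Thm:flex}(ii) are only shown to be measurable. The proof does not give densities that are positive and continuous at once. We leave open whether Theorem \ref{Thm:flex} holds in that subclass of $\cl F(G)$.
\end{Rem}

\section*{AI use disclosure}
This manuscript, including its proofs, was produced by an AI system.

\end{document}
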